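# Lossless Fidelity Auditors: A Pitman–Koopman–Darmois Theorem for Total Variation Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A discriminative fidelity auditor maps data to finitely many features and reads the total variation (TV) distance off the risk of a classifier. For an exponential family, a fixed number of features loses nothing, however many observations the classifier sees at once. We ask whether any other family has this property. Preserving TV distance is strictly weaker than sufficiency, so the Pitman–Koopman–Darmois theorem does not settle the question.

Let $d$ be the dimension of the span of the log-likelihood ratios. For analytic families, we prove that a regular embedding of $m$ observations that preserves all pairwise TV distances has dimension at least $\min\{m,d\}-1$, and that dimension $d-1$ suffices. Thus a lossless $k$-dimensional embedding of $m\ge k+2$ observations forces an exponential family of order at most $k+1$. Both numbers exceed their classical counterparts by one, and both are sharp for every $k$. For large $m$, the optimal dimension is still $d-1$ when analyticity is replaced by identifiability, continuity in the parameter and continuous differentiability in the observation.

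## 1 Introduction

The TV distance between real and synthetic data equals one minus twice the Bayes risk of telling them apart. Tao, Xu, Wang, Suh and Cheng [1] built a fidelity auditor on this identity. Their auditor thresholds a linear combination of features. They show that quadratic features contain the Bayes rule for Gaussian data, and they identify suitable features for other exponential families.

No amount of training data recovers what the features discard. It is therefore natural to ask for the converse: **which families can be audited without loss through a fixed number of features?**

For a classifier that sees one observation, exponential families are not the only answer. Quadratic features are also exact for Student distributions (Section 4). Exponential families have a stronger property, however: summing their features gives an exact auditor for batches of any size. Batches are the natural input when one asks whether a data set is synthetic, and they are used in packed discriminators [2]. We show that this stronger property characterizes exponential families, and we find the batch size at which the characterization begins.

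The difficulty is that TV distance depends only on the *sign* of a log-likelihood ratio. A lossless embedding has to record which of two parameters is more likely, but not by how much. Our approach is to study the *ties* of a batch, that is, the pairs of parameters to which it gives equal likelihood. A $k$-dimensional lossless embedding allows only $k$ independent ties. We prove that this restriction confines all log-likelihood ratios to a space of dimension $k+1$.

### 1.1 Related Work

Our question lies between two older subjects.

**Sufficiency and exponential families.** The Pitman–Koopman–Darmois theorem [3] says that a regular family with a $k$-dimensional sufficient statistic for $m\ge k+1$ observations is exponential of order at most $k$. Barndorff-Nielsen and Pedersen [4] proved it for continuous statistics and positive $C^1$ densities. Hipp [5] treated real-valued locally Lipschitz statistics under almost-everywhere sufficiency. These results use the values of the likelihood ratios. With only their signs available, the classical statement fails in both its sample size and its order.

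**Statistics that preserve part of the likelihood.** Pairwise sufficiency follows from preserving a finite, strictly convex $f$-divergence [6], or the power of optimal tests at every level [7]. TV distance is not strictly convex and corresponds to a single test. Kagan and Shepp [8] gave an insufficient statistic that preserves Fisher information. Maximum likelihood characterizations [9, 10] identify a family from a prescribed estimator, whereas our statistic is unknown. We borrow from them the use of Cauchy's equation with three observations. We know of no earlier characterization of families by TV-preserving statistics. Two steps of our main proof are modelled on the uniform position principle and the trisecant lemma for algebraic curves [11].

### 1.2 Preliminaries

Let $\mathcal X\subset\mathbb R^p$ and $\Theta\subset\mathbb R^q$ be connected open sets. Let $\{\mathbb P_\theta:\theta\in\Theta\}$ be positive densities on $\mathcal X$, not all equal. For $\omega=(\theta,\theta')$, put

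$$L_\omega(x)=L(x,\omega)=\log\frac{\mathbb P_\theta(x)}{\mathbb P_{\theta'}(x)},\qquad \mathcal H=\operatorname{span}\{L_\omega\},\qquad d=\dim\mathcal H\le\infty .$$

Throughout, $L$ and $\nabla_xL$ are jointly continuous.

The number $d$ is the least number of features in a representation $\mathbb P_\theta(x)=h(x)\exp(\beta(\theta)^T\psi(x))$, with the normalizing constant absorbed in the exponent. Hence $d<\infty$ exactly for exponential families, curved ones included. The *order* of the family is the dimension of $\mathcal H$ modulo constants, which is $d-1$ or $d$. For Gaussians, $d=(p+1)(p+2)/2$, as in [1].

We use three elementary facts.

- **(F1)** A nonzero $L_\omega$ takes both signs, because both densities integrate to one.
- **(F2)** If $\mathbb P_\theta$ is not constant on a connected set $J\subset\Theta$, then for each $\theta'$ the functions $L_{(\theta,\theta')}$, $\theta\in J$, are not all multiples of one function $f$. Otherwise the strictly convex map $c\mapsto\int\mathbb P_{\theta'}e^{cf}$ would equal one on an interval. In particular, $d\ge2$.
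- **(F3)** A continuous function outside a finite-dimensional space of continuous functions is separated from that space by a finite combination of point evaluations. The points may be taken from any dense set.

## 2 Lossless Embeddings for Total Variation Distance

This section expresses losslessness in terms of classifiers, and then derives an upper and a lower bound on the embedding dimension.

### 2.1 Framing Losslessness as a Classification Problem

A batch $\boldsymbol x=(x_1,\dots,x_m)$ has density $\mathbb P_\theta^m$ and log-likelihood ratio

$$S_\omega(\boldsymbol x)=S(\boldsymbol x,\omega)=\sum_{i=1}^mL_\omega(x_i).$$

An *embedding* is a Borel map $T:\mathcal X^m\to\mathbb R^k$ that is locally Lipschitz on a dense open set. This covers the usual neural networks and decision trees. Continuity alone would be too weak, since a continuous real function on a Euclidean space can be injective off a null set [12].

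We call $T$ *lossless* if

$$\mathrm{TV}(T_\#\mathbb P_\theta^m,\,T_\#\mathbb P_{\theta'}^m)=\mathrm{TV}(\mathbb P_\theta^m,\,\mathbb P_{\theta'}^m)\qquad\text{for all }\theta,\theta'.$$

Let $k_m$ be the least dimension of a lossless embedding.

**Lemma 2.1.** *An embedding $T$ is lossless if and only if, for every $\omega$, there is a Borel map $g:\mathbb R^k\to\{0,1\}$ with $g(T)=I(S_\omega>0)$ almost everywhere on $\{S_\omega\ne0\}$.*

Write $R$ for the 0–1 risk under equal priors. The discriminative estimator $\widehat{\mathrm{TV}}=1-2R(\widehat f)$ of [1] cannot exceed the TV distance after embedding when $\widehat f$ is built on $T$. Both distances are continuous in $\omega$ by Scheffé's lemma. So if $T$ is not lossless, the error of $\widehat{\mathrm{TV}}$ is bounded away from zero on an open set of pairs, for every training set.

We call an embedding $\Psi:\mathcal X^m\to\mathbb R^K$ an *exact linear auditor* if, for every $\omega$, some rule $I(\beta^T\Psi>0)$ attains the Bayes risk. Such rules ignore the length of $\Psi$, which saves one dimension.

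**Lemma 2.2.** *An exact linear auditor with $K\ge2$ features yields a lossless embedding of dimension $K-1$. In particular, $k_m\le d-1$ for every $m$.*

### 2.2 Dimension Lower Bound via Ties

A *tie* of the batch $\boldsymbol x$ is a pair $\omega$ with $S_\omega(\boldsymbol x)=0$. The next lemma is the only place where our lower bounds use $T$.

**Lemma 2.3.** *If a lossless embedding of dimension $k$ exists, then for a dense set of batches $\boldsymbol x$,*

$$\dim\operatorname{span}\{\nabla S_\omega(\boldsymbol x):\ S_\omega(\boldsymbol x)=0\}\le k .$$

## 3 Optimal Dimension of a Fidelity Auditor

We first treat analytic families, for which we obtain the sharp batch size. We then remove analyticity for large batches.

### 3.1 Analytic Families

**Assumption 3.1 (Analyticity).** $L$ is real-analytic on $\mathcal X\times\Theta^2$.

**Theorem 3.2.** *Under Assumption 3.1, for every $m\ge1$,*

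$$\min\{m,d\}-1\ \le\ k_m\ \le\ d-1 .$$

*In particular, if a lossless embedding of dimension $k$ exists for a single batch size $m\ge k+2$, then the family is exponential with $d\le k+1$.*

The theorem has two consequences.

1. For an exponential family, $k_m=d-1$ as soon as $m\ge d$. This equals the order when $\mathcal H$ contains the constants, and is one less otherwise. Replacing sufficiency by TV preservation therefore saves at most one dimension.
2. For any other family, $k_m\ge m-1$. With scalar observations, a lossless embedding is at most one dimension smaller than the raw batch.

### 3.2 Extension to Continuous Families

**Assumption 3.3 (Identifiability).** Distinct parameters give distinct distributions.

The next result needs no derivative in $\theta$ and only one in $x$.

**Theorem 3.4.** *Under Assumption 3.3, if $d<\infty$ then $k_m=d-1$ for all sufficiently large $m$, and if $d=\infty$ then $k_m\to\infty$.*

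Combining either theorem with Lemma 2.2 gives the converse to the exponential family construction of [1, Section 3.2].

**Corollary 3.5.** *Let $K\ge2$. Suppose an exact linear auditor with $K$ features exists for one $m>K$ under Assumption 3.1, or for infinitely many $m$ under Assumption 3.3. Then $\mathbb P_\theta(x)=h(x)\exp(\beta(\theta)^T\psi(x))$, where $\psi$ has at most $K$ components.*

Table 1 lists some optimal dimensions. The first four families are those considered in [1].

**Table 1.** Optimal embedding dimension for batches of size $m\ge d$.

| Family | Basis of $\mathcal H$ | Order | $k_m$ |
|---|---|---|---|
| Gaussian on $\mathbb R^p$ | monomials of degree $\le2$ | $p(p+3)/2$ | $p(p+3)/2$ |
| Exponential | $1,\ x$ | 1 | 1 |
| Gamma | $1,\ x,\ \log x$ | 2 | 2 |
| Beta | $1,\ \log x,\ \log(1-x)$ | 2 | 2 |
| $N(\mu,I_{k+1})$ with $\lVert\mu\rVert=1$ | coordinates of $x$ | $k+1$ | $k$ |

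## 4 Examples

**The batch size $k+2$ is sharp.** Fix $m\ge2$ and consider the Lomax family

$$\mathbb P_\theta(x)=(m-1)\,\theta\,(1+\theta x)^{-m},\qquad x,\theta>0 .$$

Here $d=\infty$, because the derivatives of the functions $\log(1+\theta x)$ have distinct poles. Let $\sigma_j$ be the $j$th elementary symmetric polynomial of the batch. Then

$$\mathbb P_\theta^m(\boldsymbol x)=(m-1)^m\Big(\theta^{-1}+\sigma_1+\sum_{j=2}^m\theta^{j-1}\sigma_j\Big)^{-m}.$$

The term $\sigma_1$ cancels whenever two parameters are compared. So $T=(\sigma_2,\dots,\sigma_m)$ is a polynomial lossless embedding of dimension $k=m-1$, and $(1,T)$ is an exact linear auditor with $K=m$ features. Neither $m\ge k+2$ in Theorem 3.2 nor $m>K$ in Corollary 3.5 can be relaxed.

**The order $k+1$ is sharp.** In the last row of Table 1, parametrize the sphere stereographically. Then $S_\omega=(\mu-\mu')^T\sum_ix_i$. The direction of $\sum_i x_i$ is lossless and $k$-dimensional, although the order is $k+1$. It is not sufficient, since the likelihood ratios also depend on the length.

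The saving can occur with a smooth embedding. For the hyperbola model $\mathbb P_\theta(x)\propto e^{-\cosh(x-\theta)}$, which has order two, the ratio $\sum_ie^{x_i}/\sum_ie^{-x_i}$ is lossless for every $m$.

**Single observations do not suffice.** A Student density on $\mathbb R^p$ with $\nu$ degrees of freedom, raised to the power $-2/(\nu+p)$, is a quadratic polynomial. For fixed $\nu$, the quadratic features of [1] are therefore exact at $m=1$, for all locations and scatter matrices. Yet $d=\infty$, so $k_m\ge m-1$.

**Connectedness cannot be dropped.** For a finite family, an integer code for the signs of all the $S_\omega$ is a one-dimensional lossless embedding for every $m$.

## 5 Conclusion

Under the regularity stated above, exponential families are exactly the families that a fixed number of features can audit without loss in batches of every size. Relative to sufficiency, TV preservation saves at most one dimension and, for analytic families, needs exactly one more observation to force this conclusion. Our results concern exact preservation. We do not know whether $m\ge k+2$ is enough without analyticity.

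## A Proof of Lemmas

### A.1 Proof of Lemma 2.1

Every classifier $f$ satisfies

$$\mathrm{TV}(\mathbb P_\theta^m,\mathbb P_{\theta'}^m)-\big(1-2R(f)\big)=\int|\mathbb P_\theta^m-\mathbb P_{\theta'}^m|\;I\big(f\ne I(S_\omega>0)\big).$$

By the Hahn decomposition, the maximum of $1-2R(g\circ T)$ over Borel $g$ is attained and equals the TV distance after embedding. The claim follows. ∎

### A.2 Proof of Lemma 2.2

Fix a closed ray $\Gamma$ from the origin in $\mathbb R^K$. Off $\Gamma$, define $\pi(u)\in\mathbb R^{K-1}$ by projecting $u/\|u\|$ stereographically from the pole on $\Gamma$ and applying $\arctan$ to each coordinate. Send $\Gamma\setminus\{0\}$ and $0$ to two further distinct points.

The sign of $\beta^Tu$ is a Borel function of $\pi(u)$, so $\pi\circ\Psi$ preserves all the TV distances. Within the dense open set where $\Psi$ is locally Lipschitz, $\pi\circ\Psi$ is locally Lipschitz off the boundaries of the closed sets $\Psi^{-1}(\Gamma)$ and $\Psi^{-1}(0)$. These boundaries are nowhere dense, so $\pi\circ\Psi$ is an embedding.

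For the last claim, take $\Psi=\sum_i\psi(x_i)$, where $\psi$ is a basis of $\mathcal H$. ∎

### A.3 Proof of Lemma 2.3

Every nonempty open set contains a ball $B$ on which $T$ is Lipschitz. Let $s\le k$ be the essential maximum of $\operatorname{rank}DT$ on $B$. After relabelling, the bounded form

$$\alpha=\mathrm dT_1\wedge\dots\wedge\mathrm dT_s$$

is nonzero on a set of positive measure, with $\alpha=1$ if $s=0$. By the choice of $s$, we have $\mathrm dT_j\wedge\alpha=0$ almost everywhere, for every $j$.

For smooth bounded $g$, mollifying $T$ shows that, in the sense of distributions,

$$\mathrm d\big(g(T)\alpha\big)=\sum_j\partial_jg(T)\,\mathrm dT_j\wedge\alpha=0 .$$

Closedness survives bounded pointwise limits in $g$. By the monotone class theorem, $g(T)\alpha$ is closed for every bounded Borel $g$.

Choose a Lebesgue point $\boldsymbol x\in B$ of $\alpha$ with $\alpha(\boldsymbol x)\ne0$. Let $\omega$ be any tie of $\boldsymbol x$ with $n=\nabla S_\omega(\boldsymbol x)\ne0$. The set $\{S_\omega=0\}$ is null near $\boldsymbol x$, so Lemma 2.1 shows that $I(S_\omega>0)\alpha$ is closed there. As $\varepsilon\downarrow0$,

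$$I\big(S_\omega(\boldsymbol x+\varepsilon u)>0\big)\,\alpha(\boldsymbol x+\varepsilon u)\ \longrightarrow\ I(n^Tu>0)\,\alpha(\boldsymbol x)\qquad\text{in }L^1_{\rm loc}.$$

The limit is closed, which means that $\mathrm dS_\omega(\boldsymbol x)\wedge\alpha(\boldsymbol x)=0$. The covectors whose wedge product with a given nonzero $s$-form vanishes form a space of dimension at most $s$. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 3.2

The upper bound is Lemma 2.2. For the lower bound, suppose that a lossless embedding has dimension $k\le\min\{m,d\}-2$. A constant map is not lossless, so $k\ge1$ and $m\ge3$.

**Step 1: Restricting to arcs.**

Choose $k+2$ independent functions $L_\omega$ and $k+2$ points on which they are independent. By (F1), also choose two points where one of them, $L_{\omega^0}$, has opposite signs.

Any finite subset of a connected open set lies on a polynomial arc inside that set: approximate a path through the points by a polynomial that interpolates them. Restrict the observation and the parameter to such arcs.

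From now on $x,\theta,\theta'$ range over open intervals, and $L(x,\omega)=\ell(x,\theta)-\ell(x,\theta')$ with $\ell$ analytic. The restricted functions $L_\omega$ span a space $\mathcal H_0$ with

$$\dim\mathcal H_0\ge k+2, \tag{1}$$

and $L_{\omega^0}$ has a zero $x^0$ of odd order $\kappa$. We write $\partial_i=\partial/\partial x_i$, always at fixed $\omega$, and put

$$e_i=\partial_iS=L_x(x_i,\omega),\qquad e_i'=L_{xx}(x_i,\omega).$$

**Step 2: Finding ties in uniform position.**

Let $\mathcal O$ be the unique factorization domain of real-analytic germs at $(x^0,\dots,x^0,\omega^0)$. We need three properties of $S\in\mathcal O$.

*(a) $S$ is prime.* The lowest-order form of $S(\cdot,\omega^0)$ is a nonzero multiple of $\sum_i(x_i-x^0)^\kappa$. This form is irreducible, since for $m\ge3$ it defines a smooth complex projective hypersurface of positive dimension. A factorization of $S$ into nonunits would factor it.

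*(b) If $S\nmid G$, there are real points arbitrarily near the base point with $S=0$ and $G\ne0$.* By Weierstrass division, the domain $\mathcal O/(S)$ is finite over the ring of germs not involving $x_1$. Hence the ideal $(S,G)$ contains a nonzero germ $G_0$ not involving $x_1$. Choose the remaining variables near the base point with $G_0\ne0$. Since $\kappa$ is odd, $S$ then has a real root $x_1$ near $x^0$, and $G\ne0$ at that root.

*(c) $S$ does not divide both $\partial_\theta S$ and $\partial_{\theta'}S$.* Suppose it does. Along segments starting at $\omega^0$, the function $S$ then solves a homogeneous linear differential equation. So, near the base point, $S(\boldsymbol x,\omega^0)=0$ implies $S(\boldsymbol x,\omega)=0$.

Use $t=L_{\omega^0}(x)$ as a continuous local coordinate and write $L_\omega(x)=g(t)$. Then $\sum_ig(t_i)=0$ whenever $\sum_it_i=0$. As $m\ge3$, this gives Cauchy's equation, so $g$ is linear near zero. By analyticity every $L_\omega$ is a multiple of $L_{\omega^0}$, contradicting (1).

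Exchanging $\theta$ and $\theta'$ if necessary, assume that $S\nmid\partial_{\theta'}S$. For nonempty $A\subset\{1,\dots,m\}$, define

$$\mathcal D=(\partial_{\theta'}S)\,\partial_\theta-(\partial_\theta S)\,\partial_{\theta'},\qquad \Delta_A=\det\big(\mathcal D^{\,j}e_i\big)_{0\le j<|A|,\ i\in A}.$$

Permuting the observations fixes $S$, $\mathcal D$ and the base point. Whether $S$ divides $\Delta_A$ therefore depends only on $|A|$. Let $r$ be the largest size for which it does not. We have $r\ge1$, because $e_1(\cdot,\omega^0)$ has order $\kappa-1$.

By (a), $S$ does not divide $G=\partial_{\theta'}S\cdot\prod_{|A|=r}\Delta_A$. By (b), there is a real point where $S=0$ and $G\ne0$, so close to the base point that the divisibility relations for $|A|=r+1$ hold around it. Near this point, $\{S=0\}$ is an analytic graph

$$\theta'=\phi(\boldsymbol x,\theta),\qquad \boldsymbol x\in B,\quad\theta\in J,$$

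where $B$ is a box and $J$ is an interval.

For a function $f(\boldsymbol x,\omega)$ and a given $\boldsymbol x$, let $\bar f$ denote the function $\theta\mapsto f(\boldsymbol x,\theta,\phi(\boldsymbol x,\theta))$ on $J$. On the graph, $\mathcal D$ acts as a nonvanishing multiple of $\mathrm d/\mathrm d\theta$. Thus $\bar\Delta_A$ is a nonvanishing multiple of the Wronskian of $(\bar e_i)_{i\in A}$. Analytic functions are linearly dependent exactly when their Wronskian vanishes identically. Consequently, for each $\boldsymbol x\in B$,

$$\text{any }r\text{ of }\bar e_1,\dots,\bar e_m\text{ form a basis of }E=\operatorname{span}_{\mathbb R}\{\bar e_1,\dots,\bar e_m\}. \tag{2}$$

Shrink $B$ and choose $\theta_1,\dots,\theta_r\in J$ so that $(\bar e_i(\theta_l))_{i,l\le r}$ is invertible throughout $B$. The ties $(\theta_l,\phi(\boldsymbol x,\theta_l))$ have independent gradients and satisfy $\partial_{\theta'}S\ne0$. By the implicit function theorem they persist for all nearby batches of $\mathcal X^m$, on the arc or not. Lemma 2.3 gives

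$$r\le k\le m-2 .$$

Two observations will be used below. If $f$ is analytic and $\bar f\in E$ for every $\boldsymbol x$, its coefficients in a basis from (2) are analytic in $\boldsymbol x$, as one sees by evaluating at the $\theta_l$. Also, an analytic function vanishing on the graph is an analytic multiple of $S$.

**Step 3: Showing that $\bar e_j'\in E$ for all $j$.**

Take any set $A$ of $r+2$ indices. By (2), the relations $\sum_{i\in A}v_i\bar e_i=0$ form a two-dimensional space $\mathcal K$, with a basis depending analytically on $\boldsymbol x$. For each real combination $v$ of the two basis sections, write

$$\sum_{i\in A}v_i(\boldsymbol x)\,e_i=\lambda_vS .$$

Applying $\partial_j$ for $j\in A$ and restricting to the graph gives

$$\bar\lambda_v\,\bar e_j-v_j\,\bar e_j'\in E. \tag{3}$$

Now fix $\boldsymbol x$. The map $v\mapsto\bar\lambda_v$ is linear on $\mathcal K$. For each $j\in A$, choose a nonzero $v^{(j)}\in\mathcal K$ whose $j$th entry is zero, and put $\mu_j=\bar\lambda_{v^{(j)}}$. By (3), $\mu_j\bar e_j\in E$. Any two of the $v^{(j)}$ are independent, since (2) allows no nonzero relation supported on $r$ indices.

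Suppose that some $\bar\lambda_v$ is nonconstant. It is then transcendental over $\mathbb R$ in the field of quotients of analytic functions on $J$. By Chevalley's theorem [13, Section 3.1], a valuation on a subfield extends to the whole field. Extending the valuation $-\deg$ of $\mathbb R(\bar\lambda_v)$ gives a valuation $\nu$, trivial on $\mathbb R$, with $\nu(\bar\lambda_v)<0$.

Since $\bar\lambda_v$ is a real combination of any two $\mu_j$, at least $r+1$ indices satisfy $\nu(\mu_j)<0$. Among them, choose $j$ with $\nu(\bar e_j)$ least. By (2), the $\bar e_i$ with these indices span $E$, so every element of $E$ has valuation at least $\nu(\bar e_j)$. But $\mu_j\bar e_j\in E$ has smaller valuation, a contradiction.

Hence every $\bar\lambda_v$ is constant. For $i\ne j$, the $j$th entry of $v^{(i)}$ is nonzero, so (3) gives $\bar e_j'\in E$. Every index belongs to some such set $A$.

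**Step 4: Bounding the span of the ties.**

Let $f_s=(\partial_x^sL)(x_1,\omega)$. We show by induction that $\bar f_s\in E$ for all $s\ge1$ and all $\boldsymbol x\in B$. The case $s=1$ holds because $f_1=e_1$.

Given the claim for $s$, write $f_s-\sum_{i\le r}a_i(\boldsymbol x)e_i=\rho S$. Apply $\partial_l$ and use Step 3 to obtain

$$\overline{\partial_lf_s}-\bar\rho\,\bar e_l\in E\qquad(1\le l\le m).$$

For $l\ne1$ we have $\partial_lf_s=0$, so $\bar\rho\,\bar e_l\in E$. These $\bar e_l$ span $E$, and hence $\bar\rho E\subset E$. The case $l=1$ now gives $\bar f_{s+1}\in E$.

There are analytic coefficients $\alpha_l(\boldsymbol x,\theta)$ such that $u(\theta)=\sum_l\alpha_l\,u(\theta_l)$ for every $u\in E$. We claim that, as functions of one observation,

$$L_{(\theta,\phi(\boldsymbol x,\theta))}=\sum_{l=1}^r\alpha_l(\boldsymbol x,\theta)\,L_{(\theta_l,\phi(\boldsymbol x,\theta_l))}. \tag{4}$$

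All derivatives of positive order of the difference vanish at $x_1$, so the difference is constant. Its sum over $x_1,\dots,x_m$ is zero, because every pair in (4) is a tie. The constant is therefore zero.

**Step 5: Bounding $\dim\mathcal H_0$.**

Fix $\boldsymbol x\in B$ and put $\dot\ell_\theta=\partial_\theta\ell(\cdot,\theta)$. Let $W$ be the span of the $r$ functions on the right of (4), and let

$$W^+=W+\mathbb R\,\dot\ell_{\phi(\boldsymbol x,\theta_1)}.$$

Since $\partial_i\phi=-\bar e_i/\overline{\partial_{\theta'}S}$, the map $\boldsymbol x\mapsto(\phi(\boldsymbol x,\theta_l))_{l\le r}$ is a submersion. Choose a direction $z$ in which its derivative is $(1,0,\dots,0)$. Differentiating (4) in the direction $z$, and separately in $\theta$, yields

$$\partial_z\phi(\boldsymbol x,\theta)\;\dot\ell_{\phi(\boldsymbol x,\theta)}\in W^+,\qquad \dot\ell_\theta-\partial_\theta\phi(\boldsymbol x,\theta)\;\dot\ell_{\phi(\boldsymbol x,\theta)}\in W .$$

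For $\theta$ near $\theta_1$, the factor $\partial_z\phi$ is nonzero, so $\dot\ell_\theta\in W^+$.

A finite combination of point evaluations that annihilates $W^+$ thus annihilates $\dot\ell_\theta$ near $\theta_1$. By analyticity it does so for every $\theta$, and hence it annihilates every $L_\omega$. By (F3), $\mathcal H_0\subset W^+$. Therefore $\dim\mathcal H_0\le r+1\le k+1$, contradicting (1). ∎

### B.2 Proof of Theorem 3.4

By Lemma 2.2, it suffices to fix a finite $k\le d-2$ and show that $k_m>k$ for all large $m$. We construct an idealized batch, given by weights, with $k+1$ independent ties that survive perturbation. We then approximate it by actual batches.

**Step 1: Defining weights and stable ties.**

Choose $k+3$ parameters whose log-densities are affinely independent. Take an injective path $\theta:[0,1]\to\Theta$ that visits them during $(1/3,2/3)$. Define the *chords*

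$$c(a,b)=L_{(\theta(a),\theta(b))}.$$

By identifiability, $c(a,b)\ne0$ for $a\ne b$.

Let $(z_i)$ be dense in $\mathcal X$, and let $M_i=1+\max_{a,b}|c(a,b)(z_i)|$. A *weight* is a nonnegative sequence $w$ with $\sum_iw_iM_i<\infty$. The weights form a complete metric space under this weighted $\ell^1$ norm. For a weight, or for a finitely supported signed sequence, write

$$w(c)=\sum_iw_i\,c(z_i),\qquad y_w(a)=w\big(c(a,0)\big).$$

The function $y_w$ is continuous and depends continuously on $w$ in the uniform norm.

Call a function *nowhere constant* if it is constant on no interval. Call $w$ *generic* if all $w_i>0$ and $y_w$ is injective on the rationals, which makes $y_w$ nowhere constant. Generic weights are dense by Baire's theorem.

A point $a$ is a *crossing* of a continuous function $y$ if $y-y(a)$ takes both signs in every neighbourhood of $a$. We use two facts.

- **(C1)** If $y$ is nowhere constant and $y(a_1)<t<y(a_2)$, there is a crossing at level $t$ between $a_1$ and $a_2$. For $a_1<a_2$, take $\inf\{a>a_1:y(a)>t\}$; the other case is symmetric.
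- **(C2)** Let $a$ be a crossing of $y$. Suppose $y_n\to y$ uniformly, each $y_n$ is nowhere constant, and $t_n\to y(a)$. Then, for large $n$, the $y_n$ have crossings $a_n\to a$ at the levels $t_n$. This follows from (C1).

A *stable tie* of $w$ is a pair $a\ne b$ such that $y_w(a)=y_w(b)$ and $a$ is a crossing. Steps 2–4 prove the following.

**Claim.** *Some weight has $k+1$ stable ties with linearly independent chords.*

**Step 2: Choosing a weight of maximal rank.**

Suppose the claim fails. Put $J_0=(0,1/3)$ and $J_1=(2/3,1)$. Let $O$ be the open set of weights for which $y_w(J_0)\cap y_w(J_1)$ has nonempty interior.

We check that $O$ is nonempty. Fix $b\in J_1$. By (F2), there are $a,a'\in J_0$ such that $c=c(a,b)$ and $c'=c(a',b)$ are independent. By (F1), some strictly positive weight $w$ has $w(c)=0$. Take a finitely supported $f$ with $f(c)=1$ and $f(c')=-1$. For small $\varepsilon$ of a suitable sign, $w+\varepsilon f$ has opposite signs on $c$ and $c'$. Any sufficiently close generic weight lies in $O$.

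Let $r\le k$ be the largest dimension spanned by the chords of the stable ties of a weight in $O$. By (C2), it is attained at a generic $w\in O$. Write $y=y_w$, let $W$ be the corresponding span, and let $\mathcal R$ be the interior of $y([0,1])$. Note that $w(W)=0$.

Choose stable ties $(a_l,b_l)$, $1\le l\le r$, whose chords form a basis of $W$. Their levels can be placed in any prescribed dense subset of $\mathcal R$. To do so, move $b_l$ slightly, using that $y$ is nowhere constant, and then adjust $a_l$ by (C2).

Fix a finitely supported $f$ with $f(W)=0$. Every level in $\mathcal R$ has a crossing, so the chord between any two points at that level lies in $W$. Hence

$$y_f=g\circ y\quad\text{on }y^{-1}(\mathcal R)$$

for some function $g$, which is continuous by compactness.

**Step 3: Showing that $g$ is Lipschitz.**

The difference quotients of $g$ form an interval. If it is unbounded, then $G(t)=t+\varepsilon g(t)$ fails to be injective for all small $\varepsilon$ of one sign. For all but countably many $\varepsilon$, the function $G$ is nowhere constant. Choose $\varepsilon$ with both properties and with $w+\varepsilon f\in O$.

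By (C1), the crossings of $G$ are dense, and there are $t\ne t'$ such that $G(t)=G(t')$ and $t$ is a crossing of $G$.

We have $y_{w+\varepsilon f}=G\circ y$ on $y^{-1}(\mathcal R)$. A crossing of $y$ whose level is a crossing of $G$ is a crossing of $G\circ y$. Place the $r$ basis ties at such levels, so that they are stable for $w+\varepsilon f$.

A crossing of $y$ at level $t$, paired with any point at level $t'$, is one more stable tie of $w+\varepsilon f$. Its chord $c$ has $w(c)=t-t'\ne0$, so $c\notin W$. This contradicts the maximality of $r$.

**Step 4: Showing that $g$ is affine on a suitable interval.**

Call a level *good* if $g$ is differentiable there. By Step 3, almost every level is good. Place the basis ties at good levels $t_l$, write $c_l$ for their chords, and define a linear map $\Lambda:W\to W$ by $\Lambda c_l=g'(t_l)c_l$.

Let $(a_0,b_0)$ be any stable tie at a good level $t_0$, with chord $c_0=\sum_{l\ge1}\alpha_lc_l$. We show that

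$$\Lambda c_0=g'(t_0)\,c_0. \tag{5}$$

Take a finitely supported $u$. Let $\varepsilon\to0$ along a sequence for which $y_{w+\varepsilon u}$ is nowhere constant; this excludes only countably many values. By (C2), the weight $w+\varepsilon u$ has stable ties $(a_l^\varepsilon,b_l)$ for $0\le l\le r$, with chords $c_l^\varepsilon\to c_l$ pointwise. Maximality of $r$ forces

$$c_0^\varepsilon=\sum_{l\ge1}\alpha_l^\varepsilon c_l^\varepsilon,\qquad\alpha_l^\varepsilon\to\alpha_l .$$

The tie equations read $y(a_l^\varepsilon)-t_l=-\varepsilon\,u(c_l^\varepsilon)$. Therefore

$$f(c_l^\varepsilon)=g\big(y(a_l^\varepsilon)\big)-g(t_l)=-\varepsilon\,g'(t_l)\,u(c_l)+o(\varepsilon).$$

Apply $f$ to the linear relation and divide by $-\varepsilon$. The limit is $g'(t_0)\,u(c_0)=u(\Lambda c_0)$. Since $u$ is arbitrary, (5) follows.

Because $w\in O$, there are crossings $a_*\in J_0$ and $b_*\in J_1$ at a common level. Let $\mathcal T$ be the interior of $y([a_*,b_*])$. By (C1), every $t\in\mathcal T$ is attained at two distinct crossings $a$ and $b$.

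By (C2), good levels $t_n\to t$ carry stable ties whose chords converge in $W$ to $c(a,b)\ne0$. By (5), $c(a,b)$ is an eigenvector of $\Lambda$ and $g'(t_n)$ converges to its eigenvalue. There are only finitely many eigenvalues, so $g'$ is constant on the good levels near $t$. Since $g$ is Lipschitz, it is affine near $t$, and hence on all of $\mathcal T$.

The points with level in $\mathcal T$ are dense in $[a_*,b_*]$. Thus $f$ is a multiple of $w$ on the span $V$ of the chords of $[a_*,b_*]$. This holds for every finitely supported $f$ annihilating $W$, so (F3) gives $V\cap\ker w\subset W$. It follows that $\dim V\le r+1\le k+1$. But $[a_*,b_*]$ contains $(1/3,2/3)$, so $\dim V\ge k+2$. This contradiction proves the claim.

**Step 5: Passing from weights to batches.**

Let $w$ have stable ties $(a_j,b_j)$, $0\le j\le k$, with independent chords $c_j$. Since $w\ne0$ and $w(c_j)=0$, the chords are independent modulo constants. As $\mathcal X$ is connected, there are points $x_1,\dots,x_{k+1}$ for which the vectors

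$$\big(\nabla c_j(x_1),\dots,\nabla c_j(x_{k+1})\big),\qquad0\le j\le k,$$

are independent. This remains true when the points move slightly and each $c_j$ is replaced by $c(a,b_j)$, with $a$ in a small interval $A_j$ around $a_j$.

Choose $a_j^\pm\in A_j$ with $\pm\,w(c(a_j^\pm,b_j))>0$. These finitely many inequalities also hold for a finitely supported probability weight $\widetilde w$, obtained by truncating and normalizing $w$.

Complete $x_1,\dots,x_{k+1}$ to batches of size $m$ whose remaining entries lie in the support of $\widetilde w$, with frequencies tending to $\widetilde w$. For every large $m$,

$$\pm\sum_{i=1}^mc(a_j^\pm,b_j)(x_i)>0\qquad(0\le j\le k)$$

holds on a neighbourhood of this batch. By the intermediate value theorem, each batch in a small enough neighbourhood has a tie $(\theta(a),\theta(b_j))$ with $a\in A_j$, for every $j$. These $k+1$ ties have independent gradients. Lemma 2.3 gives $k_m>k$. ∎
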